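# Hiding Symbols of Non-Uniform Sources: Reed–Solomon Syndromes over Prime Fields Are Uniform up to the Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear list-source code conceals a message by publishing only its syndrome. Reed–Solomon codes are known to do this optimally for a uniform source. We show that over large prime fields the uniformity assumption can be removed. Take $n=p-1$ independent copies of an arbitrary pair $(U,Y)$, where $U\in\mathbb F_p$ and $Y$ is side information, and let $\alpha=H(U|Y)/\ln p$. For fixed $\delta>0$, the first $(\alpha-\delta)n$ Reed–Solomon syndromes are uniform and independent of the side information, up to divergence $\exp(-p^\eta)$. The first $(\alpha+\delta)n$ syndromes and the side information determine the sample up to one additive constant, with error probability at most $\exp(-p^\eta)$. Here $\eta>0$ depends only on $\delta$. Consequently one explicit encoder, which uses no seed and no knowledge of the source statistics, asymptotically attains both the optimal list size and the optimal $\epsilon$-symbol secrecy, for every finite-alphabet memoryless source and every $\epsilon>0$. The proof combines a weighted form of hidden-derivative interpolation with a new bound on the number of short codewords, obtained from the double transitivity of the code. We do not obtain an efficient decoder.

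## 1 Introduction

When the key is shorter than the message, an unbounded eavesdropper can narrow the plaintext down to a list. Since the work of Shannon [2] and Hellman [3], it has been understood that the protection offered by this list depends on how well the cipher fits the statistics of the source.

Calmon, Médard, Varia, Duffy, Christiansen and Zeger [1] studied this question through *list-source codes* (LSCs). They measured security by *symbol secrecy*, the fraction of plaintext symbols that remain jointly hidden, and proved an upper bound on it for every memoryless source. They matched the bound in one case, by taking the syndrome of a uniform source with respect to a maximum distance separable (MDS) code. That argument uses only the rank of submatrices of the parity check matrix. It does not determine what happens when the source is biased, or when the symbols to be hidden are the bits inside a field element.

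Our goal is to determine what the same construction does to an arbitrary memoryless source. For primitive Reed–Solomon codes over prime fields, we find that the code does not have to be fitted to the source at all.

### 1.1 Results

Our main result, Theorem 1, concerns the syndromes $\sum_a a^jU_a$, $j=1,2,\dots$, of an i.i.d. sequence over a large prime field. They stay almost exactly uniform until they have nearly exhausted the entropy of the sequence. Shortly afterwards they determine it, up to an additive constant. This holds for every distribution and in the presence of any memoryless side information. The transition occupies a vanishing fraction of the $p-1$ syndromes.

Theorem 2 gives a weaker uniformity guarantee for symbols that are independent but not identically distributed. Theorem 3 then shows that the Reed–Solomon LSC asymptotically meets the bounds of [1] for every finite-alphabet memoryless source and every $\epsilon>0$. It also hides blockwise functions of the plaintext up to the limit set by the list size.

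### 1.2 Approach

Both halves of Theorem 1 reduce to sums over the codewords of a Reed–Solomon code. We bound these in two steps.

The first step is algebraic. It shows that at most $\exp(p^{1-\kappa})$ codewords contribute appreciably, for some $\kappa>0$. This limits the leakage to about $p^{1-\kappa}$ nats. It does not make the leakage small, because for a smooth distribution a codeword of large Hamming weight could still contribute a term close to 1.

The second step is geometric. We measure codewords by a length adapted to the source. If there were many short codewords, then sums of their images under the symmetries of the code would give more codewords than the first step allows.

### 1.3 Related work

Random binning recovers a source at rates above its entropy [4], and universal hashing extracts randomness at rates below it [5]. Both choose the map at random. Entropically secure ciphers [6], [7] hide all functions of a high-entropy message, but their output depends on the key, whereas an LSC can be applied before any key exists. Seedless extractors for independent sources are known [8], and they are nonlinear. Source polarization [9] uses a fixed linear transform, but the set of nearly uniform outputs depends on the source. Here that set is, up to a vanishing fraction, an initial segment determined by the entropy alone.

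Our algebraic step builds directly on the hidden-derivative method of Brakensiek, Chen, Putterman, Zhang and Zheng [11], who list decode Reed–Solomon codes over prime fields up to capacity. Jeronimo [12] treats list recovery with a constant number $\ell$ of candidates per position. The quantitative form in [16, Theorem 4] has list size $n^{O(\ell^{3/\zeta})}$ for slack $\zeta$, which does not reach the entropy threshold needed here. The Taylor substitution, the weight restriction and the simplex count in our appendix come from [11]. The root count adapts Kopparty [13], and position-dependent multiplicities are due to Koetter and Vardy [14]. We take multiplicities logarithmic in the likelihoods, and allow the interpolant's degree to exceed the characteristic.

Sun and Wootters [15] and Nguyen [16] apply list recovery to the leakage resilience of Shamir's scheme; see also [17]. Passing from list decoding to unique decoding is the subject of [18]. Double transitivity was used to prove capacity results in [10], by a different mechanism. Our geometric step is close in spirit to the reverse Minkowski theorem [19]. It uses Pisier's device of isolating the linear part of a function by a signed combination of noise operators [20], together with sampling in the style of Maurey's empirical method.

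### 1.4 Notation

Logarithms are natural, and all sources and side information take finitely many values. Throughout, $p$ is a prime, $n=p-1$ and $\mathbf e(t)=\exp(2\pi it/p)$. The set of polynomials in $\mathbb F_p[T]$ of degree less than $k$ is $\mathcal P_k$. The Euclidean norm is $|\cdot|$.

For $\mathbf u=(u_a)_{a\in\mathbb F_p^*}$ and $1\le r\le n$, let
$$\sigma_j(\mathbf u)=\sum_{a\in\mathbb F_p^*}a^ju_a,\qquad Z_r(\mathbf u)=(\sigma_1(\mathbf u),\dots,\sigma_r(\mathbf u)).$$
The kernel of $Z_r$ is the primitive Reed–Solomon code, which consists of the evaluations of $\mathcal P_{n-r}$ on $\mathbb F_p^*$.

The letter $K$ denotes constants that may change from line to line. In Sections 2–5, these constants, the asymptotic notation and the meaning of "large $p$" depend only on the fixed parameters, such as $\delta$. They never depend on a distribution, on $r$ or on $k$.

### 1.5 Communication and threat model

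As in [1], Alice holds a sequence $X^N$ from a memoryless source with alphabet $\mathcal X$ and entropy $H$. She publishes a function $Z$ of $X^N$ of rate $R<H$, which is seen by a passive, computationally unbounded eavesdropper. The code has *normalized list size* $L$ if $Z$ determines a list of $|\mathcal X|^{NL+o(N)}$ sequences that contains $X^N$ with probability tending to 1. Bob resolves this list with a second message, protected by the key.

Write $X^{\mathcal J}$ for the letters indexed by $\mathcal J$. The *$\epsilon$-symbol secrecy* $\mu_\epsilon(X^N|Z)$ is the largest $t/N$ such that $I(X^{\mathcal J};Z)\le\epsilon|\mathcal J|$ whenever $|\mathcal J|\le t$. For $\epsilon<H$, the asymptotic bounds of [1, Theorem 1 and Lemma 2] are
$$L\ln|\mathcal X|\ge H-R,\qquad \mu_\epsilon\le\min\Big\{1,\frac{L\ln|\mathcal X|}{H-\epsilon}\Big\}.\tag{1}$$

### 1.6 Organization of the paper

Section 2 states the threshold theorems. Sections 3 and 4 give the two counting results, which Section 5 combines. Section 6 applies the theorems to LSCs. Section 7 discusses further uses and limitations, and Section 8 concludes.

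## 2 The Entropy Threshold

In this section we state the main results and show by example why their hypotheses are needed. We write $\mathbf U=(U_a)$, $\mathbf Y=(Y_a)$ and $Z_r=Z_r(\mathbf U)$. The *deficiency*
$$\mathsf D_r=r\ln p-H(Z_r|\mathbf Y)$$
is the divergence of $Z_r$ from the uniform distribution, plus $I(Z_r;\mathbf Y)$.

**Theorem 1.** *For every $\delta\in(0,1)$ there is $\eta>0$ such that the following holds for all large primes $p$. Let $(U_a,Y_a)$, $a\in\mathbb F_p^*$, be independent copies of any pair $(U,Y)$ with $U\in\mathbb F_p$. Let $\alpha=H(U|Y)/\ln p$ and $1\le r\le n$.*

*(a) If $r\le(\alpha-\delta)n$, then $\mathsf D_r\le\exp(-p^\eta)$.*

*(b) If $r\ge(\alpha+\delta)n$, then with probability at least $1-\exp(-p^\eta)$, every vector that has syndrome $Z_r$ and is at least as likely as $\mathbf U$ given $\mathbf Y$ differs from $\mathbf U$ by a constant vector.*

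**Theorem 2.** *For every $\delta\in(0,1)$ there is $\eta>0$ such that the following holds for all large primes $p$. If the pairs $(U_a,Y_a)$ are independent and $\sum_aH(U_a|Y_a)\ge(r+\delta n)\ln p$, then $\mathsf D_r\le p^{1-\eta}$.*

**Example 1 (The field matters).** This is the subfield obstruction familiar from [21]. Use the same definitions over $\mathbb F_{s^2}$, with $n=s^2-1$, and let $U$ be uniform on $\mathbb F_s$. Then $\sigma_{j+is}=\sigma_{i+js}^s$. For $r=\lfloor\rho n\rfloor$ with $0<\rho<1/2$, the pairs $0\le i<j<\lfloor r/s\rfloor$ give $(\rho^2/2-o(1))n$ syndromes that are functions of the others. The analogues of Theorems 1(a) and 2 therefore fail, so neither result follows from the MDS property alone.

**Example 2 (Identical distributions matter).** Fix $0<\alpha<1/2$ and let $U_a$ be uniform on $a^{-1}\{1,\dots,\lceil p^\alpha\rceil\}$. Then $\sigma_1$ is the residue of an integer with standard deviation $O(p^{1/2+\alpha})=o(p)$, so $\mathsf D_1\to\infty$. The bound in Theorem 2 thus cannot be replaced by one that tends to zero.

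**Example 3 (The constant in part (b)).** Let $m=\lfloor p^{3/4}\rfloor$ and $\Pr(U=x)\propto\sin^2(\pi x/m)$ for $0<x<m$. The laws of $\mathbf U$ and $\mathbf U+(1,\dots,1)$ have Bhattacharyya coefficient $\cos^n(\pi/m)\to1$. The two vectors have the same syndrome when $r<n$. No decoder can then recover $\mathbf U$ exactly with probability above $1/2+o(1)$.

**Example 4 (The form of the error).** Let $\delta<1/2$, let $U$ be uniform on $\{1,\dots,\lceil p^{1/2+\delta}\rceil\}$, and let $r=n/2$. Since $a^{n/2}=\pm1$, we have $|\mathbb E\,\mathbf e(\sigma_{n/2})|=\exp(-\Theta(p^{2\delta}))$. By Pinsker's inequality, part (a) cannot hold with $\eta>2\delta$.

## 3 Counting Likely Codewords

In this section we bound the number of codewords that are likely under a product distribution.

**Lemma 1.** *Let $a_1,\dots,a_m\in\mathbb F_p$ be distinct, and let $1\le k\le m$ and $d\ge1$ be integers. Let $w_1,\dots,w_m$ be probability distributions on $\mathbb F_p$. At most $p^{23d}$ polynomials $f\in\mathcal P_k$ satisfy*
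$$\prod_{i=1}^mw_i(f(a_i))\ge e^{7m}d^{-(m-k)}.$$

*Proof.* See the appendix. ∎

**Corollary 1.** *Fix $\delta\in(0,1)$. For large $p$, in the setting of Lemma 1, at most $\exp(p^{1-\delta/4})$ polynomials $f\in\mathcal P_k$ satisfy $\prod_iw_i(f(a_i))\ge p^{-(m-k)+\delta m}$.*

*Proof.* Take $d=\lceil p^{1-\delta/2}\rceil$. For large $p$ we have $e^7\le p^{\delta/2}$ and $23d\ln p\le p^{1-\delta/4}$. ∎

Shifting the $w_i$ gives the same bound for every coset of $\mathcal P_k$.

## 4 Counting Short Codewords

We now show that a subexponential count at one radius forces proportionally smaller counts at all smaller radii. In this section polynomials are evaluated on all of $\mathbb F_p$. The affine substitutions $c(T)\mapsto c(\lambda T+\lambda')$, $\lambda\ne0$, preserve $\mathcal P_k$ and permute the coordinates doubly transitively.

Let $\nu$ be a probability distribution on $\mathbb F_p$. Define
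$$\psi(y)=\sum_t\nu(t)\Big(1-\cos\frac{2\pi ty}p\Big),\qquad \Psi(c)=\sum_{a\in\mathbb F_p}\psi(c(a)),\tag{2}$$
and $B(x)=\{c\in\mathcal P_k:\Psi(c)\le x\}$. Write $\Psi_t$ for $\Psi$ when $\nu$ is the point mass at $t$, so that $\Psi=\sum_t\nu(t)\Psi_t$. Since $|zz'-1|\le|z-1|+|z'-1|$ on the unit circle, $\sqrt{\Psi_t}$ and $\sqrt\Psi$ are subadditive. Finally, let
$$s_t(c)=\Big(\sin\frac{2\pi tc(a)}p\Big)_{a\in\mathbb F_p},\qquad\text{so that}\qquad |s_t(c)|^2=\tfrac12\Psi_{2t}(c)\le2\Psi_t(c).$$

**Proposition 1.** *Fix $\delta,\theta\in(0,1)$ and put $\gamma=\delta\theta/4$. Let $p$ be large and $1\le k\le p$. Suppose that $\mathcal S=\{y:\psi(y)\le\theta\}$ has at most $p^{1-k/p-\delta}$ elements. Then*
$$\sum_{c\in B(\gamma p),\ c\text{ nonconstant}}e^{-\Psi(c)}\le\exp(-p^{\delta/40}).$$

We use three standard facts [22].

- **Maximal inequality.** If $g_1,\dots,g_m$ are centered Gaussians of variance at most 1, then $\mathbb E\max_ig_i^2\le4\ln(2m)$.
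- **Sudakov's inequality.** If $\tilde g$ is standard Gaussian in $\mathbb R^p$, a finite set $V\subset\mathbb R^p$ can be covered by $\exp(K(\mathbb E\max_{v\in V}\langle\tilde g,v\rangle)^2/\varrho^2)$ balls of radius $\varrho$.
- **Bounded differences.** Suppose a function of $M$ independent variables changes by at most $\varrho$ when one variable changes. Then it exceeds its mean by $s$ with probability at most $\exp(-2s^2/(M\varrho^2))$.

### 4.1 A bound on Gaussian width

Let $g$ be a standard Gaussian vector in the $n$-dimensional space $\{v\in\mathbb R^p:\sum_av_a=0\}$.

**Lemma 2.** *Fix $\gamma,\kappa\in(0,1)$, let $p$ be large, and suppose that $|B(\gamma p)|\le\exp(p^{1-\kappa})$. Let $\mathcal A\subseteq\mathcal P_k$ be nonempty and closed under affine substitutions and negation. Suppose that $\Psi\le x$ and $\Psi_t\le x$ on $\mathcal A$, where $x\le p^{1-\kappa/3}$. Put*
$$h=\ln(2|\mathcal A|),\qquad\Delta=\max_{c\in\mathcal A}|s_t(c)|,\qquad\omega=\mathbb E\max_{c\in\mathcal A}\langle g,s_t(c)\rangle.$$
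*Then $\omega^2\le K\Delta^2\big(1+p^{-\kappa/2}(x+h)\big)$.*

*Proof.* We may assume $\omega>\Delta$. Put $\zeta=\kappa/6$ and $M=\lfloor p^{1-\zeta}/(x+h)\rfloor$. Since $\mathcal A\subseteq B(\gamma p)$, we have $h\le1+p^{1-\kappa}$. Hence $1\le M\le2p$, and $Mx,Mh\le p^{1-\zeta}$. We will construct a sum of $M$ elements of $\mathcal A$ that usually lies in $B(\gamma p)$ and is strongly correlated with $g$.

*Step 1: the linear part of the maximizer.* Let $c(g)$ be a uniformly chosen maximizer in the definition of $\omega$. Its law is invariant under negation. For $u\in\mathbb F_p$, put
$$F_u(g)=\mathbb E[s_u(c(g))\mid g],\qquad v_u=\mathbb E|s_u(c(g))|^2\le p.$$
The matrix $\mathbb E[F_u(g)g^{\mathsf T}]$ is invariant under a doubly transitive group, so it is constant on the diagonal and constant off it. The degree-one Hermite component of $F_u$ is therefore $\beta_ug$, where $n\beta_u=\mathbb E\langle g,s_u(c(g))\rangle$. In particular $\beta_t=\omega/n$. Cauchy–Schwarz and the maximal inequality, applied to the directions of the vectors $s_u(c)$, give
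$$n^2\beta_u^2\le4hv_u.\tag{3}$$

*Step 2: removing the higher components.* Let $m=\lceil10/\zeta\rceil$ and $\tau=p^{-\zeta}$. Choose reals $\lambda_1,\dots,\lambda_m$ such that, for $0\le l<m$, the sum $\sum_j\lambda_j(j/m)^l$ is 1 if $l=1$ and 0 otherwise. The number $\Lambda=\sum_j|\lambda_j|\ge1$ depends only on $\kappa$.

Given $g$, draw $j$ with probability $|\lambda_j|/\Lambda$, draw an independent copy $g'$ of $g$, and set
$$C=\operatorname{sign}(\lambda_j)\,c\Big(\tau_jg+\sqrt{1-\tau_j^2}\,g'\Big),\qquad\tau_j=j\tau/m.$$
Then $C$ has the same law as $c(g)$. Averaging over $g'$ multiplies the Hermite component of degree $l$ by $\tau_j^l$. Hence
$$y_u:=\mathbb E[s_u(C)\mid g]=\frac\tau\Lambda\beta_ug+\rho_u,\qquad\mathbb E|\rho_u|^2\le p^{-20}v_u,\tag{4}$$
where $\rho_u$ has only components of degree at least $m$.

Let $\mathcal G$ be the event that
$$\|g\|_\infty\le\ln p,\qquad|\rho_t|\le p^{-5}\Delta,\qquad\sum_u\nu(u)|\rho_u|^2\le p^{-9}.$$
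The Gaussian tail bound and Markov's inequality give $\Pr(\mathcal G^c)\le3p^{-10}$.

*Step 3: the sum is short.* Let $S=C_1+\dots+C_M$, where the $C_j$ are conditionally independent copies of $C$ given $g$. If $z=\mathbb E[\mathbf e(uC(a))\mid g]$, then $\mathbb E[\mathbf e(uS(a))\mid g]=z^M$.

For any $z=1-\xi+iy$ in the unit disc, we have $|\operatorname{Im}z^j|\le j|y|$ and
$$\operatorname{Re}z^j-\operatorname{Re}z^{j+1}=\xi\operatorname{Re}z^j+y\operatorname{Im}z^j,$$
$$\operatorname{Im}z^{j+1}-\operatorname{Im}z^j-y=-y(1-\operatorname{Re}z^j)-\xi\operatorname{Im}z^j.$$
Summing over $j<M$ gives
$$1-\operatorname{Re}z^M\le M\xi+M^2y^2,\qquad|\operatorname{Im}z^M-My|\le M|y|(M\xi+M^2y^2).\tag{5}$$
The first inequality, summed over coordinates, yields
$$\mathbb E[\Psi_u(S)\mid g]\le M\,\mathbb E[\Psi_u(C)\mid g]+M^2|y_u|^2.\tag{6}$$

By (3) and (4), $\mathbb E|y_u|^2\le(4h/n+p^{-20})v_u$. Also $v_u\le2\mathbb E\Psi_u(C)$. Thus $\mathbb E\Psi_u(S)\le2M\,\mathbb E\Psi_u(C)$, and the case $u=2t$ gives
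$$\mathbb E|s_t(S)|^2\le2M\Delta^2.\tag{7}$$

Next average (6) over $u\sim\nu$. Since $\sum_u\nu(u)\beta_u^2\le8hx/n^2$, on $\mathcal G$ we obtain
$$\mathbb E[\Psi(S)\mid g]\le Mx+K(Mh)(Mx)\frac{\ln^2p}p+1=o(p).$$
Changing one $C_j$ changes $\sqrt{\Psi(S)}$ by at most $2\sqrt x$. By bounded differences, $\Pr(\Psi(S)>\gamma p\mid g)\le\exp(-\gamma p^\zeta/8)$ on $\mathcal G$. Hence $\Pr(S\notin B(\gamma p))\le4p^{-10}$.

Cauchy–Schwarz, (7) and the maximal inequality over $B(\gamma p)$ now give
$$\mathbb E\langle g,s_t(S)\rangle\le\sqrt{2M}\,\Delta\Big(4\ln(2|B(\gamma p)|)+\mathbb E\big[|g|^2\mathbf 1_{S\notin B(\gamma p)}\big]\Big)^{1/2}\le K\Delta\sqrt{Mp^{1-\kappa}}.\tag{8}$$

*Step 4: the sum is correlated with $g$.* Put $\beta=\tau\omega/(\Lambda n)$. Then $\mathbb E\langle g,My_t\rangle=M\beta n$. Since $\omega>\Delta$, we have $\beta\ge p^{-3}\Delta$, and (3) gives $\beta^2\le8hx/n^2$.

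Write $z_a=\mathbb E[\mathbf e(tC(a))\mid g]=1-\xi_a+iy_{t,a}$. We bound the error
$$\mathcal E=\sum_a|g_a|\,|\operatorname{Im}z_a^M-My_{t,a}|.$$
On $\mathcal G$ we have $\|y_t\|_\infty\le2\beta\ln p$. Since $\sum_a\xi_a\le x$, the second inequality in (5) gives
$$\mathcal E\le2M\beta\ln^2p\,\big(Mx+4M^2p\beta^2\ln^2p\big)\le KM\beta p^{1-\zeta}\ln^4p.$$
Off $\mathcal G$ we use $\mathcal E\le2M|g|\Delta$, which contributes at most $KM\Delta p^{-9/2}$ to the expectation. So $\mathbb E\mathcal E=o(M\beta n)$, and
$$\mathbb E\langle g,s_t(S)\rangle\ge\frac{M\beta n}2=\frac{M\tau\omega}{2\Lambda}.$$
Comparing with (8), we get $\omega^2\le K\Delta^2p^{1-\kappa+2\zeta}/M\le K\Delta^2p^{-\kappa/2}(x+h)$. ∎

### 4.2 Proof of Proposition 1

Put $\kappa=\delta/8$.

*The count at radius $\gamma p$.* If $c\in B(\gamma p)$, then $c(a)\notin\mathcal S$ for at most $\delta p/4$ points $a$. Let $w$ be the average of the uniform distributions on $\mathcal S$ and on $\mathbb F_p$. Then
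$$\prod_aw(c(a))\ge2^{-p}|\mathcal S|^{-p}p^{-\delta p/4}\ge p^{-(p-k)+\delta p/2}.$$
Corollary 1 gives $|B(\gamma p)|\le\exp(p^{1-\kappa})$.

*The count at smaller radii.* We claim that
$$\ln|B(x_0)|\le K\ln p+p^{-\kappa/3}x_0\qquad(0<x_0\le\gamma p).\tag{9}$$
Put $x=64x_0/\theta$. If $x>p^{1-\kappa/3}$, the claim follows from the count just proved, so assume otherwise.

Some $y$ has $\psi(y)>\theta$, and therefore $1-\nu(0)\ge\theta/2$. Draw $t$ from $\nu$ conditioned on $t\ne0$. By Markov's inequality and averaging, there are $t\ne0$ and a set $\mathcal A_1$ containing at least half of $B(x_0)$ on which $\Psi_t\le4x_0/\theta$. On differences of elements of $\mathcal A_1$, each of $\Psi$, $\Psi_t$ and $\Psi_{2t}$ is at most $x$.

Define the diameter of $\mathcal A'\subseteq\mathcal A_1$ as $\max_{c,c'\in\mathcal A'}|s_t(c-c')|$. We need the inequality
$$\sin^2(v-v')\le4(\sin v-\sin v')^2+(\sin2v-\sin2v')^2.\tag{10}$$
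It follows from the product formula for a difference of sines, because one of $|\cos\frac{v+v'}2|$ and $|\cos(v+v')|$ is at least $1/2$.

Suppose $\mathcal A'$ has diameter at most $\Delta$. Pick $c_0\in\mathcal A'$, and let $\mathcal A$ be the closure of $\mathcal A'-c_0$ under affine substitutions and negation. Then $|\mathcal A|\le2p^2|B(x_0)|$, and on $\mathcal A$ we have $|s_t|\le\Delta$ and $|s_{2t}|\le2\Delta$.

Apply Lemma 2 with $t$ and with $2t$. Replacing $g$ by a standard Gaussian in $\mathbb R^p$ increases either width by at most $2\Delta$. By Sudakov's inequality, each of $s_t(\mathcal A)$ and $s_{2t}(\mathcal A)$ is covered by $e^E$ balls of radius $\Delta/10$, where
$$E=K\big(1+p^{-\kappa/2}(x_0+\ln|B(x_0)|+\ln p)\big).$$
By (10), these two covers split $\mathcal A'$ into at most $e^{2E}$ parts of diameter at most $\Delta/2$.

The set $\mathcal A_1$ has diameter at most $\sqrt p$, and a nonempty set of diameter at most $1/p$ is a singleton. Iterating the split gives $\ln|B(x_0)|\le\ln2+KE\ln p$. Moving the term in $\ln|B(x_0)|$ to the left proves (9).

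*There are no very short nonconstant codewords.* Suppose $c$ is nonconstant and $\Psi(c)\le p^{\kappa/4}$. Let $m=\lceil\ln^2p\rceil$. If $\deg c<m$, then $c(a)\in\mathcal S$ for at most $m|\mathcal S|\le p/2$ points, so $\Psi(c)\ge\theta p/2$, a contradiction.

Otherwise the translates $c(T+j)$, $0\le j<m$, are linearly independent. Indeed, their span contains the iterated differences of $c$ of orders $0,\dots,m-1$, which have distinct degrees because $\deg c<p$. The $2^m$ subset sums of these translates lie in $B(m^2p^{\kappa/4})$, contradicting (9).

By (9), the sum in the proposition is now at most $\sum_{j\ge\lfloor p^{\kappa/4}\rfloor}p^Ke^{(j+1)/2-j}\le\exp(-p^{\kappa/5})$. ∎

## 5 From Counting to Secrecy and Decoding

In this section we prove Theorems 2 and 1, in that order. Products over $a$ run over $\mathbb F_p^*$ unless indicated. Given distributions $w_a$ and a dimension $k$, let
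$$\mathcal L=\Big\{c\in\mathcal P_k:\prod_aw_a(c(a))\ge p^{-(n-k)+\delta n/4}\Big\}.$$
By Corollary 1, $|\mathcal L|\le\Gamma:=\exp(p^{1-\delta/16})$.

### 5.1 Independent symbols

*Proof of Theorem 2.* We first enlarge the side information so that the conditional distributions become nearly flat. This can only increase the deficiency. Let $\ell_a=\lfloor-\ln P(U_a|Y_a)\rfloor$ and $V_a=(Y_a,\ell_a)$, and put
$$H_a=-\ln\sum_xP(x|V_a)^2\in[0,\ln p].$$
Since $P(x|V_a)\le e^{-\ell_a}/P(\ell_a|Y_a)$, we have $\mathbb EH_a\ge\mathbb E\ell_a-H(\ell_a)$. A nonnegative integer variable with mean at most $\ln p$ has entropy at most $1+\ln(1+\ln p)$. Hence
$$\mathbb EH_a\ge H(U_a|Y_a)-\tfrac\delta8\ln p.\tag{11}$$
By Hoeffding's inequality, the event $\mathcal T=\{\sum_aH_a\ge(r+3\delta n/4)\ln p\}$ fails with probability at most $e^{-\delta^2n/32}$.

Condition on $\mathbf V=(V_a)$, and set
$$\phi_a(y)=|\mathbb E[\mathbf e(yU_a)\mid V_a]|^2,\qquad\Phi(c)=\prod_a\phi_a(c(a)).$$
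By Jensen's inequality and Parseval's identity, the conditional law of $Z_r$ has divergence at most $\ln(1+\chi^2)$ from uniform, where
$$\chi^2=\sum_{c\in\mathcal P_{r+1},\ c(0)=0,\ c\ne0}\Phi(c).$$

By Parseval again, $w_a=\phi_ae^{H_a}/p$ is a probability distribution. Use these distributions and $k=r+1$ to define $\mathcal L$. On $\mathcal T$,
$$\prod_aw_a(c(a))\ge\Phi(c)\,p^{r-n+3\delta n/4}.$$
In particular, $c\notin\mathcal L$ implies $\Phi(c)<p^{1-\delta n/2}$.

For $1\le j\le r+1$, split $\mathcal P_{r+1}$ into $p^j$ cosets of $\mathcal P_{r+1-j}$. Corollary 1 shows that at most $p^j\Gamma$ polynomials have $\Phi(c)\ge p^{1-j-\delta n/2}$; the case $j=r+1$ is trivial. Therefore, on $\mathcal T$,
$$\sum_{c\notin\mathcal L}\Phi(c)\le(r+1)\Gamma p^{2-\delta n/2}+p^{1-\delta n/2}\le p^{-\delta n/4}.\tag{12}$$
As $\Phi\le1$, we conclude that $\mathsf D_r\le\ln(2+\Gamma)+e^{-\delta^2n/32}r\ln p$. ∎

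### 5.2 Resampling

To prove Theorem 1 we apply Proposition 1 with $\delta/2$ in place of $\delta$ and with $\theta=\delta/20$, so that $\gamma=\delta^2/160$. Call $c$ *near* if $\Psi(c)\le\gamma p$, and *far* otherwise. Proposition 1 handles the near codewords. For the far ones, the difficulty is that $\mathcal L$ depends on the sample.

Let $\mathcal I\subseteq\mathbb F_p^*$ contain each point independently with probability $q=\delta/32$, independently of everything else. The event $\mathcal T'=\{|\mathcal I|\le2qn\}$ fails with probability $e^{-\Omega(p)}$.

**Lemma 3.** *Let $(w_a,\phi_a)$ be i.i.d. pairs of random functions on $\mathbb F_p$. Suppose $w_a$ is a probability distribution, $\phi_a\ge0$, and $\mathbb E\phi_a=1-\psi$ with $\psi$ as in (2). Then for large $p$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal T'}\sum_{c\in\mathcal L,\ c\text{ far}}\ \prod_{a\in\mathcal I}\phi_a(c(a))\Big]\le e^{-q\gamma p/2}.$$

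*Proof.* Obtain $(w'_a)$ from $(w_a)$ by drawing the coordinates in $\mathcal I$ afresh. Then $(w'_a)$ is independent of $(\mathcal I,(\phi_a)_{a\in\mathcal I})$. Let $\mathcal L'$ consist of the $c\in\mathcal P_k$ with
$$\prod_a\tfrac12\big(w'_a(c(a))+1/p\big)\ge p^{-(n-k)+\delta n/8}.$$
Corollary 1 gives $|\mathcal L'|\le\exp(p^{1-\delta/32})$. On $\mathcal T'$ this product is at least $2^{-n}p^{-\delta n/16}\prod_aw_a(c(a))$, so $\mathcal L\subseteq\mathcal L'$.

Now condition on $(w'_a)$. Since $\psi\le1$, each far $c\in\mathcal L'$ has expected contribution $\prod_a(1-q\psi(c(a)))\le e^{-q(\gamma p-1)}$. Summing over $\mathcal L'$ proves the lemma. ∎

### 5.3 Uniformity below the threshold

*Proof of Theorem 1(a).* Keep the notation of Section 5.1. The function $\psi=1-\mathbb E\phi_a$ has the form (2), where $\nu$ is the law of the difference of two conditionally independent copies of $U_a$ given $V_a$.

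By (11) and $H_a\le\ln p$, we have $H_a\ge(\alpha-\delta/4)\ln p$ with probability at least $\delta/8$. Since $\phi_a\le1$ and $\sum_y\phi_a(y)=pe^{-H_a}$,
$$(1-\theta)|\mathcal S|\le\mathbb E\sum_{y\in\mathcal S}\phi_a(y)\le(1-\delta/8)|\mathcal S|+p^{1-\alpha+\delta/4}.$$
Thus $|\mathcal S|\le Kp^{1-\alpha+\delta/4}\le p^{1-k/p-\delta/2}$, and Proposition 1 applies.

The polynomials in the sum defining $\chi^2$ are nonconstant. They vanish at 0, so $\mathbb E\Phi(c)\le e^{-\Psi(c)}$. We bound the near terms by Proposition 1 and the terms outside $\mathcal L$ by (12). The remaining terms are bounded by Lemma 3, because $\phi_a\le1$. This gives
$$\mathbb E[\chi^2\mathbf 1_{\mathcal T\cap\mathcal T'}]\le\exp(-p^{\delta/80})+p^{-\delta n/4}+e^{-q\gamma p/2}.$$
The complementary event adds at most $e^{-\Omega(p)}r\ln p$ to the deficiency. ∎

### 5.4 Decoding above the threshold

*Proof of Theorem 1(b).* We may assume $k=n-r\ge1$. This time set
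$$w_a(y)=P(U_a+y|Y_a),\qquad\phi_a(y)=\sqrt{w_a(y)/w_a(0)}.$$
We must bound the probability that there is a *competitor*, meaning a nonconstant $c\in\mathcal P_k$ with $\prod_a\phi_a(c(a))\ge1$.

We have $\mathbb E\phi_a(y)=\mathbb E\sum_x\sqrt{P(x|Y)P(x+y|Y)}$. This equals $1-\psi(y)$, with $\psi$ as in (2), for the distribution
$$\nu(t)=\frac1p\,\mathbb E\Big|\sum_x\sqrt{P(x|Y)}\,\mathbf e(tx)\Big|^2.$$

*Near competitors.* The distribution $Q(x)=|\mathcal S|^{-1}\sum_{y\in\mathcal S}P(x+y|Y)$ is bounded by $1/|\mathcal S|$. By concavity, $1-\theta\le\mathbb E\sum_x\sqrt{P(x|Y)Q(x)}$. Split this sum according to whether $P(x|Y)\ge p^{-\alpha-\delta/4}$. Cauchy–Schwarz and Markov's inequality give
$$1-\theta\le\sqrt{\frac{p^{\alpha+\delta/4}}{|\mathcal S|}}+\sqrt{\frac{\alpha}{\alpha+\delta/4}}.$$
The last term is at most $(1+\delta/4)^{-1/2}\le1-2\theta$. Hence $|\mathcal S|\le\theta^{-2}p^{\alpha+\delta/4}\le p^{1-k/p-\delta/2}$.

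A given $c$ is a competitor with probability at most $\prod_a(1-\psi(c(a)))\le e^{1-\Psi(c)}$. By Proposition 1, a near competitor exists with probability at most $\exp(1-p^{\delta/80})$.

*Far competitors.* The nonnegative variables $\iota_a=-\ln w_a(0)/\ln p$ have mean $\alpha$. Since $\mathbb E[1/w_a(0)]\le p$, Jensen's inequality gives $\mathbb Ee^{\iota_a}\le e$. By the Chernoff bound, except with probability $e^{-\Omega(p)}$,
$$\prod_aw_a(0)\ge p^{-r+3\delta n/4}.\tag{13}$$
In that case every competitor lies in $\mathcal L$.

Condition on $\mathbf Y$ and on a value of $\mathcal I$ for which $\mathcal T'$ holds. Call a vector indexed by $\mathbb F_p^*\setminus\mathcal I$ *heavy* if its conditional probability is at least $p^{-r+3\delta n/4}$. Under (13), the restriction of $\mathbf U$ is heavy. Apply Corollary 1 with uniform distributions on the coordinates in $\mathcal I$. It shows that each coset of the code punctured at $\mathcal I$ contains at most $\Gamma$ heavy vectors.

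Consider the heavy vectors that are at least $e^{q\gamma p/2}$ times less likely than the most likely vector of their coset. Summing over cosets, their total probability is at most $\Gamma e^{-q\gamma p/2}$. So, except with probability $e^{-\Omega(p)}$,
$$\prod_{a\notin\mathcal I}\phi_a(c(a))\le e^{q\gamma p/4}\qquad\text{for all }c\in\mathcal P_k.$$
Any competitor must then satisfy $\prod_{a\in\mathcal I}\phi_a(c(a))\ge e^{-q\gamma p/4}$. By Lemma 3 and Markov's inequality, a far competitor exists with probability $e^{-\Omega(p)}$. ∎

## 6 Symbol and Function Secrecy of Reed–Solomon LSCs

We now return to a fixed finite alphabet $\mathcal X$. Packing several letters into one field element was suggested for uniform bits in [1].

**Scheme 1.** For a prime $p$, let $b=\lfloor\log_{|\mathcal X|}p\rfloor$, $N=bn$ and $r=\lfloor RN/\ln p\rfloor$. Fix any injection $\mathcal X^b\to\mathbb F_p$.

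*Encoding:* Cut $X^N$ into $n$ blocks of length $b$, map them to $\mathbf U$, and output $Z=Z_r(\mathbf U)$.

**Theorem 3.** *Fix a memoryless source on $\mathcal X$ with entropy $H$, and fix $0<R<H$. As $p\to\infty$, Scheme 1 has the following properties.*

*(i) It achieves the optimal list size, $L\ln|\mathcal X|=H-R$.*

*(ii) For each $\delta>0$ there is $\eta>0$ such that the following holds. Let $Y_a$ be obtained from block $a$ by any function or channel, independently across blocks, with $I(X^N;\mathbf Y)\le(H-R-\delta)N$. Then $I(\mathbf Y;Z)\le N^{1-\eta}$. If all blocks use the same function or channel, then $I(\mathbf Y;Z)\le\exp(-N^\eta)$.*

*(iii) For each $0<\mu<1-R/H$ there is $\eta>0$ such that $I(X^{\mathcal J};Z)\le N^{-\eta}|\mathcal J|$ for every set $\mathcal J$ of at most $\mu N$ letters.*

*(iv) For every $0<\epsilon<H$, the symbol secrecy attains the bound in (1):*
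$$\mu_\epsilon(X^N|Z)\to\min\Big\{1,\frac{H-R}{H-\epsilon}\Big\}.$$

*Proof.* (i) Let $\alpha=bH/\ln p$ and $r'=\min\{n,\lceil(\alpha+\delta)n\rceil\}$. Try all values of $\sigma_{r+1},\dots,\sigma_{r'}$. For each, take a most likely vector with that syndrome, together with its $p$ constant shifts. By Theorem 1(b), or trivially if $r'=n$, this list contains $\mathbf U$ with probability tending to 1. Its size is at most $p^{r'-r+1}$. Now let $\delta\to0$ slowly.

(ii) We have $\sum_aH(U_a|Y_a)=NH-I(X^N;\mathbf Y)\ge r\ln p+\delta N$, and $N/(n\ln p)\to1/\ln|\mathcal X|$. Since $I(\mathbf Y;Z)\le\mathsf D_r$, the two claims follow from Theorems 2 and 1(a).

(iii) Let $Y_a$ consist of the letters of block $a$ that lie in $\mathcal J$. Part (ii) gives $I(X^{\mathcal J};Z)\le N^{1-\eta}$ whenever $|\mathcal J|\le\mu N$. After decreasing $\eta$, this settles the case $|\mathcal J|\ge n$.

Suppose $1\le|\mathcal J|<n$. Permuting the blocks by a dilation $a\mapsto\lambda a$ preserves the source law and multiplies each $\sigma_j$ by a nonzero constant. All dilates of $\mathcal J$ therefore leak the same amount.

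Take $M=\lfloor n/|\mathcal J|\rfloor$ independent random dilates, and let $m=\lceil\ln N\rceil$. A given letter lies in $m$ or more of them with probability at most $1/m!<1/N$. So for some choice, every letter is covered fewer than $m$ times. The union $\mathcal J^*$ of these dilates has at most $n\le\mu N$ letters.

For any $\mathcal J'\subseteq\mathcal J^*$, the chain rule and the independence of the letters give
$$I(X^{\mathcal J'};Z)\le\sum_{i\in\mathcal J'}I\big(X_i;Z,X^{\mathcal J^*\cap\{1,\dots,i-1\}}\big),$$
with equality for $\mathcal J'=\mathcal J^*$. Summing over the dilates gives $M\,I(X^{\mathcal J};Z)\le mN^{1-\eta}$. This proves (iii) with a smaller $\eta$.

(iv) By (iii), a set of size $t>\mu N$ leaks at most $(t-\mu N)H+o(N)$. Together with (iii) for smaller sets, this gives $\liminf\mu_\epsilon\ge\min\{1,\mu H/(H-\epsilon)\}$. Let $\mu\uparrow1-R/H$. The matching upper bound follows from (1) and (i). ∎

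For $\epsilon\ge H$ the symbol secrecy is trivially 1.

**Remark 1.** The threshold in (ii) is optimal. Any LSC with list exponent $H-R$ satisfies
$$I(\mathbf Y;Z)\ge I(X^N;\mathbf Y)-H(X^N|Z)\ge I(X^N;\mathbf Y)-(H-R)N-o(N).$$

## 7 Discussion

### 7.1 Two-phase encryption

In the pre-caching protocol of [1], the syndrome is distributed before a key is available. With Scheme 1, the second phase can send the further syndromes $\sigma_{r+1},\dots,\sigma_{r'}$ and one coordinate of $\mathbf U$ under a one-time pad. By Theorem 1(b), Bob then recovers the message with high probability at key rate $H-R+o(1)$. The padded data is independent of the plaintext, so the guarantees of Theorem 3 are unchanged. Alice needs to know only the entropy of the source.

### 7.2 Wiretap coding

Consider a wiretap channel [23] over $\mathbb F_p$ in which Bob and Eve see the input plus i.i.d. noise, of entropies $\alpha_B\ln p$ and $\alpha_E\ln p$ respectively. Put $r_1=\lceil(\alpha_B+\delta)n\rceil$ and $r_2=\lfloor(\alpha_E-\delta)n\rfloor$, and suppose $r_1<r_2$. Alice sends a uniformly random vector whose first $r_1$ syndromes vanish and whose next $r_2-r_1$ syndromes form the message.

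By Theorem 1(b), Bob finds his noise up to a constant vector, except with probability $\exp(-p^\eta)$. A constant vector does not affect the message syndromes. Eve's observation is uniform given its first $r_2$ syndromes. By Theorem 1(a), it is within divergence $\exp(-p^\eta)$ of uniform for every message. The same nested pair of codes thus serves all additive noises with the given entropies.

### 7.3 Limitations

The gap to the entropy is $\delta\ln p$ nats per field symbol. For this reason a source over a fixed alphabet must be packed into blocks before encoding. Our decoder is maximum likelihood, and we do not make it efficient. We also do not obtain zero leakage, and for a worst-case set of letters our bound is sublinear rather than vanishing. Finally, Example 1 leaves open whether Theorem 1 extends to fields with no large proper subfield.

## 8 Conclusions

Over large prime fields, Reed–Solomon syndromes pass from uniform to determined at the conditional entropy of any i.i.d. source, apart from one additive constant. As a result, the MDS construction of list-source codes is asymptotically optimal for every finite-alphabet memoryless source and every positive leakage level. Interpolation leaves only subexponentially many troublesome codewords, and the symmetry of the code shows that their total contribution is negligible.

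## Appendix: Proof of Lemma 1

The claim is trivial if $d\ge k$, so assume $d<k\le p$. Define the Hasse derivatives by $f(T+S)=\sum_jf^{[j]}(T)S^j$. For $Q\in\mathbb F_p[T,F_0,\dots,F_d]$, write $Q[f]=Q(T,f,f^{[1]},\dots,f^{[d]})$. We find $Q\ne0$ such that $Q[f]=0$ for every $f$ in the lemma, and then count the solutions of this equation.

**Monomials.** Put $u=d(d+1)$ and $W=du$. For $\mathbf c\in\mathbb Z_{\ge0}^d$, let $\operatorname{wt}(\mathbf c)=\sum_jjc_j$. The simplex $\{\mathbf x\ge0:\sum_jjx_j\le W\}$ has volume $V=W^d/(d!)^2$. Attaching a unit cube to each integer point gives, for $s\ge0$,
$$\#\{\mathbf c:\operatorname{wt}(\mathbf c)\le W+s\}\le V\Big(1+\frac{s+u/2}W\Big)^d\le Ve^{1/2+s/u}.\tag{14}$$

Call $\mathbf c$ *good* if $\operatorname{wt}(\mathbf c)\le W$ and $\sum_jc_j\le u(\ln d+3)$. For $\mathbf x$ uniform in the simplex, the variables $jx_j/W$ are negatively correlated, with mean $1/(d+1)$ and variance at most $1/d^2$. Thus $\sum_jx_j$ has mean at most $u(\ln d+1)$ and variance at most $2u^2$. By Chebyshev's inequality, $\lfloor\mathbf x\rfloor$ is good with probability at least $1/2$. There are therefore at least $V/2$ good vectors.

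Let $Q$ range over the span of the monomials
$$T^iF_0^jF_1^{c_1}\cdots F_d^{c_d},\qquad0\le i<mu,\quad0\le j<u,\quad\mathbf c\text{ good}.$$
This space has dimension at least $mu^2V/2$. Give $T$ degree 1 and each $F_j$ degree $k$. Then $Q$ has weighted degree less than
$$D=u\big(m+k(\ln d+4)\big)<p^6,$$
so $\deg Q[f]<D$ for $f\in\mathcal P_k$. The total degree of $Q$ in the $F_j$ is less than $p^5$.

**Constraints.** For each $i\le m$ and $y\in\mathbb F_p$, put
$$m_{i,y}=\max\{0,\lfloor u\ln(dw_i(y)/4)\rfloor\},$$
with $m_{i,y}=0$ if $w_i(y)=0$. In $Q$, substitute
$$T=a_i+S,\qquad F_0=y-\sum_{j=1}^d(-S)^jF_j+S^{d+1}G.$$
The result is a combination of monomials $S^{s+(d+1)l}G^lF_1^{c_1}\cdots F_d^{c_d}$ with $s,l\ge0$ and $\operatorname{wt}(\mathbf c)\le W+s$. We require all coefficients with $s+(d+1)l<m_{i,y}$ to vanish.

There are no constraints if $m_{i,y}=0$. Otherwise, by (14), their number is at most
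$$Ve^{1/2}u\,e^{m_{i,y}/u}\sum_{l\ge0}e^{-l/d}\le Ve^{1/2}u(d+1)\frac{dw_i(y)}4=\frac{e^{1/2}}4u^2Vw_i(y).$$
The total is less than $mu^2V/2$, so some $Q\ne0$ satisfies all the constraints.

If $f(a_i)=y$, then $y=\sum_jf^{[j]}(a_i+S)(-S)^j$. The substitution is therefore satisfied by $F_j=f^{[j]}(a_i+S)$ and some polynomial $G(S)$. It follows that $Q[f]$ vanishes at $a_i$ to order at least $m_{i,y}$. For $f$ as in the lemma, using $\ln4+1/u\le2$,
$$\sum_im_{i,f(a_i)}\ge u\sum_i\big(\ln(dw_i(f(a_i)))-2\big)\ge u(k\ln d+5m)\ge D.$$
Hence $Q[f]=0$.

**Counting solutions.** Define nonzero polynomials $Q_0=Q,Q_1,\dots$ as follows, stopping when $Q_s\in\mathbb F_p[T]$.

- If some $\partial Q_s/\partial F_j$ is nonzero, take the largest such $j$ and put $Q_{s+1}=\partial Q_s/\partial F_j$.
- Otherwise every exponent of every $F_j$ is divisible by $p$, so $Q_s=\sum_{i=0}^{p-1}T^iG_i^p$ for some polynomials $G_i$. Let $Q_{s+1}$ be a nonzero $G_i$. In this case $Q_s[f]=0$ implies $Q_{s+1}[f]=0$, because each $G_i[f]^p$ lies in $\mathbb F_p[T^p]$.

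Each step lowers the total degree in the $F_j$ and does not raise the weighted degree. There are therefore fewer than $p^5$ steps.

Let $f\in\mathcal P_k$ satisfy $Q[f]=0$, and take the first $s$ with $Q_{s+1}[f]\ne0$. Then $Q_s[f]=0$, and step $s$ is a differentiation with respect to some $F_j$. Choose $\tau\in\mathbb F_{p^6}$ with $Q_{s+1}[f](\tau)\ne0$. We claim that the data $(s,\tau,f(\tau),\dots,f^{[d]}(\tau))$ determine $f$.

Suppose another solution $\tilde f$ has the same data. With $S=T-\tau$, write $\tilde f-f=\lambda S^l+\cdots$, where $\lambda\ne0$ and $d<l<p$. We work modulo $S^{l-j+1}$.

- For $i<j$, we have $\tilde f^{[i]}\equiv f^{[i]}$.
- For $i>j$, the variable $F_i$ enters $Q_s$ only through $F_i^p$, and $(\tilde f^{[i]}-f^{[i]})^p$ is divisible by $S^p$.
- For $i=j$, the difference $\tilde f^{[j]}-f^{[j]}$ is $\lambda\binom ljS^{l-j}$, and its square vanishes.

It follows that
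$$0=Q_s[\tilde f]-Q_s[f]\equiv\lambda\binom lj\,Q_{s+1}[f](\tau)\,S^{l-j}\pmod{S^{l-j+1}}.$$
This is impossible, since $\binom lj\ne0$ in $\mathbb F_p$. The number of solutions is thus at most $p^5\cdot p^6\cdot p^{6(d+1)}\le p^{23d}$. ∎
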